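# Posterior Sampling via Clustering: The Cost of a Draw in Bayesian Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing clustered data by centroids makes a likelihood cheap, but it changes the posterior. We show that the clusters can be used to sample the original posterior. Consider binary logistic regression in dimension $d$ with a standard Gaussian prior, and suppose that the $N$ covariates form $c$ clusters of radius $\delta=O(\sqrt{\ln(d/\varepsilon)})$. After polynomial-time preprocessing, our sampler produces independent draws within total variation distance $\varepsilon$ of the posterior. Up to logarithmic factors, the expected number of points that a draw reads is

$$c+d\exp\Big(\delta^2/2+\delta\sqrt{2\ln(d/\varepsilon)}\Big).$$

The data need not be random and the posterior need not be nearly Gaussian. We also prove a lower bound, for small $\varepsilon$ and at least polylogarithmic $d$. When the displayed quantity lies between $d\cdot\mathrm{polylog}$ and $d^2$, it is optimal in the worst case, up to logarithmic factors, among all samplers whose preprocessing stores as many bits as ours.

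## 1 Introduction

A standard Markov chain Monte Carlo (MCMC) step visits all $N$ observations, and one posterior draw takes many steps. Large datasets often contain many similar observations, so it is natural to ask whether the cost of a draw can depend on the number of clusters instead.

Song (2021) proposed replacing every point by the centroid of its cluster, following work on optimization by Allen-Zhu, Yuan and Sridharan (2016). With $c$ clusters of radius $\delta$, a step then visits $c$ points. Under smoothness assumptions, the KL divergence from the true posterior is $O(N\delta^2)$. This guarantee is informative only when $\delta\ll N^{-1/2}$, and it does not bound the number of steps.

Clusters have also been used to construct coresets (Huggins, Campbell and Broderick, 2016) and control variates for approximate MCMC (Quiroz et al., 2019). Campbell (2024) obtains coresets of polylogarithmic size under subexponentiality and alignment conditions. Exact subsampling chains avoid bias (Maclaurin and Adams, 2014; Bierkens, Fearnhead and Roberts, 2019; Cornish et al., 2019; Prado, Nemeth and Sherlock, 2024). They can be extremely cheap, but their $N$-independent cost estimates rely on large-sample concentration of the posterior. Johndrow, Pillai and Smith (2020) prove limitations for classes of such chains. Without statistical assumptions, the general sampler of Kook and Vempala (2024) uses $\widetilde O(d^2)$ full passes per draw, given rounding and a warm start.

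We study binary logistic regression with a standard Gaussian prior and arbitrary clustered data. Our contributions are as follows.

- We construct a version of Hamiltonian Monte Carlo (HMC) in which each observation acts through one random bit. The centroids indicate which bits may switch on, so the other observations need not be read.
- We bound the cost of a whole independent draw after polynomial-time preprocessing (Theorem 1). For fixed $\delta$ and $\varepsilon$, it is $\widetilde O(c+d^{1+o(1)})$ reads. The dependence on $N$ and on the norms of the covariates is polylogarithmic.
- We prove a trade-off between storage and reads for all samplers, for small $\varepsilon$ and at least polylogarithmic $d$ (Theorem 2). It matches Theorem 1 when the cost is between $d\cdot\mathrm{polylog}$ and $d^2$, including the constants in the exponential dependence on $\delta$.

Section 2 fixes notation. Section 3 gives the method and the theorems, Section 4 compares the bounds, and Section 5 concludes. All proofs are in the Appendix.

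## 2 Notation

Let $\sigma(z)=1/(1+e^{-z})$ and $f(z)=\ln(1+e^z)$, so $f'=\sigma$. The data are $x_i\in\mathbb R^d$ and $y_i\in\{0,1\}$, and $o\in\mathbb R$ is a known intercept. With prior $\gamma=\mathcal N(0,I)$, the posterior is $\pi\propto e^{-V}$, where

$$V(\theta)=\tfrac12\|\theta\|^2+\sum_{i=1}^N\big[f(\langle x_i,\theta\rangle+o)-y_i\langle x_i,\theta\rangle\big].\tag{1}$$

Its mean and covariance are $m$ and $\Sigma\preceq I$. Cluster $j$ has centroid $\mu_j$. The *radius* of a clustering is the largest distance from a covariate to its centroid. Clusters need not respect the labels.

Let $B\ge1$ bound $|o|$ and all $\|x_i\|$, and let $0<\varepsilon\le1/2$. Put

$$L=\ln(2NdB/\varepsilon),\qquad G(D)=D\exp\Big(\delta^2/2+\delta\sqrt{2\ln(D/\varepsilon)}\Big)\quad(D\ge1).$$

The letter $C$ denotes absolute constants, and $\widetilde O,\widetilde\Omega$ hide powers of $L$. We write $W_2$ for Wasserstein distance, $I(\cdot\,;\cdot)$ for mutual information, $\bar\Phi$ for the standard normal tail, and $\|x\|_A^2=x^\top Ax$.

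**Definition 1.** A *sampler* first sees the whole dataset and writes a *summary* of $S$ bits. It may also give each point a *tag*, which depends only on that point, its centroid and the summary. A *draw* receives the summary, tags, cluster memberships and fresh randomness for free. It then makes adaptive *reads*, each returning one data point or one centroid, and outputs a parameter. The sampler is *$\varepsilon$-accurate* if, given the summary, the output law is within total variation distance $\varepsilon$ of $\pi$.

Nothing is carried between draws, so they are independent given the summary. Operation counts assign unit cost to real arithmetic, elementary functions and standard random variates. They allow a rotated copy of the data and look-up tables determined by the summary and tags.

We use the following known facts.

**(F1)** A log-concave real variable $z$ with standard deviation $\mathrm{sd}(z)>0$ has density at most $1/\mathrm{sd}(z)$. Also $\mathbb P(z\le\mathbb Ez)\ge1/e$ and $\mathbb P(|z-\mathbb Ez|>t\,\mathrm{sd}(z))\le e^{1-t}$ (Lovász and Vempala, 2007).

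**(F2)** If $\mu$ is $\alpha$-strongly log-concave, then $W_2^2(\nu,\mu)\le\frac2\alpha\mathrm{KL}(\nu\|\mu)$ for all $\nu$. Consequently $\mathbb E_\mu e^{\langle x,\theta-\mathbb E\theta\rangle}\le e^{\|x\|^2/2\alpha}$ (Otto and Villani, 2000).

**(F3)** For densities $\nu,\mu$ with finite second moments, the optimal transport from $\nu$ to $\mu$ is $\nabla\phi$ for a convex $\phi$. Its Alexandrov Hessian satisfies $\nu=\mu(\nabla\phi)\det\nabla^2\phi$, $\nu$-almost everywhere (Brenier's theorem; McCann, 1997).

**(F4)** Let $\theta$ be isotropic and log-concave, and let $Y_s=s\theta+Z_s$ for an independent Brownian motion $Z$. Let $m_s,A_s$ be the mean and covariance of $\theta$ given $\mathcal F_s$, the history of $Y$. Then $dm_s=A_s\,dW_s$ for an $\mathcal F_s$-Brownian motion $W$, with $m_\infty=\theta$ and $A_s\preceq I/s$. Moreover, $\mathbb P(\|A_s\|\ge2)\le e^{-1/(Ct)}$ whenever $s\le t\le1/(C\ln^2(3d))$ (Klartag and Lehec, 2025).

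**(F5)** If $I\preceq\nabla^2H\preceq e^{O(L)}I$ and the minimizer of $H$ has norm $e^{O(L)}$, then $e^{-H}$ can be sampled to total variation error $e^{-O(L)}$ with $\mathrm{poly}(d,L)$ evaluations of $H$ and other operations. This follows from convex optimization and log-concave rounding and sampling (see Kook and Vempala, 2024).

## 3 Methodology

Consider first an observation that lies far from the decision boundary. Up to a constant vector, its gradient is $\pm\sigma(z_i)x_i$ with $\sigma(z_i)$ tiny. Replace $\sigma(z_i)$ by a Bernoulli bit with that mean. The bit is almost always zero, and its variance is exactly the curvature $f''(z_i)$. We will see that noise of this size slows HMC by only a constant factor. The bit is a simulated label, as in the exchange algorithm (Murray, Ghahramani and MacKay, 2006). Maclaurin and Adams (2014) also use one bit per observation, with a different law.

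More generally, let $\tilde\pi\propto e^{-\tilde V}$ be a probability density with

$$\tilde V(\theta)=V_0(\theta)+\sum_i g_i(\zeta_i(\theta)).\tag{2}$$

Here $V_0$ is convex with Lipschitz gradient, $\zeta_i$ is affine, and $q_i=g_i'$ takes values in $(0,1)$. We require $\kappa_i=(\operatorname{logit}q_i)'$ to be continuous with values in $[1/4,2]$. Below, $q_i$ and $\kappa_i$ are evaluated at $\zeta_i(\theta)$.

Fix $\hat\Sigma\succ0$ and $T>0$. From $\theta$, independently draw $v\sim\mathcal N(0,\hat\Sigma)$ and $b_i\sim\mathrm{Bernoulli}(q_i)$. Follow the equations

$$\dot\theta=v,\qquad \dot v=-\hat\Sigma F_b(\theta),\qquad F_b=\nabla V_0+\sum_i b_i\nabla\zeta_i,\tag{3}$$

while bit $i$ switches at the rates

$$0\to1:\ (1+\kappa_i)\,q_i\,(\dot\zeta_i)_+,\qquad 1\to0:\ (1+\kappa_i)(1-q_i)(-\dot\zeta_i)_+.\tag{4}$$

Stop at an independent exponential time of mean $T$, as in randomized HMC (Bou-Rabee and Sanz-Serna, 2017). Let $P$ be the resulting kernel on $\theta$. Let $\bar\pi$ be the initial law of $(\theta,v,b)$ when $\theta\sim\tilde\pi$.

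**Lemma 1.** *The process (3)–(4) preserves $\bar\pi$. In coordinates where $\hat\Sigma=I$, every law $\nu$ with bounded density relative to $\tilde\pi$ satisfies*

$$\tfrac54\,\mathrm{KL}(\nu P\|\tilde\pi)\le \mathrm{KL}(\nu\|\tilde\pi)+\frac{W_2^2(\nu P,\tilde\pi)}{16T^2}.$$

The proof pairs the velocity with an optimal transport displacement, an idea used by Lu (2026) for Langevin dynamics with exact gradients. Here the convexity of the loss also absorbs the noise of the bits.

### 3.1 Computational overhead

Preprocessing computes $\hat m,\hat\Sigma$ such that

$$\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad \|\hat m-m\|_{\Sigma^{-1}}\le0.1.\tag{5}$$

Choose the sign in $z_i(\theta)=\pm(\langle x_i,\theta\rangle+o)$ so that $\hat z_i=z_i(\hat m)\le0$. Since $f(z)=z+f(-z)$, the potential $V$ equals $\frac12\|\theta\|^2+\sum_i f(z_i)$ plus an affine function. The next lemma removes the dependence on $N$.

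**Lemma 2.** *Under $\pi$, with these signs,*

$$\sum_i\min\{\mathrm{sd}(z_i),\mathrm{sd}(z_i)^2\}\,\mathbb E\sigma(z_i)\le Cd.$$

Put $\ell=C_0L$ for a large absolute constant $C_0$. Let $\omega_i$ be $\max\{\|x_i\|_{\hat\Sigma},1/N\}$, rounded up to a power of two. We distinguish two kinds of points.

A point is *wide* if $\ell\omega_i>1/12$. For it, set $\zeta_i=z_i$, $g_i=f$ and $\beta_i=\ell\omega_i$.

Otherwise the point is *narrow*, and we use a bit that is rarer and exerts a larger force. Set $s_i=\ell\omega_i$, $\zeta_i=z_i/s_i$ and $\beta_i=1$. On $I_i=[\hat z_i-s_i,\hat z_i+s_i]$, define

$$q_i(z/s_i)=s_i\big[\sigma(z)-\sigma(\hat z_i-2s_i)\big].$$

Because $|(\ln\sigma')'|\le1$, the derivative of $\ln q_i$ there lies in $[e^{-1/4}/3,e^{1/4}]$. Also $q_i\le1/192$, so $\kappa_i\in[1/4,2]$. Extend $\operatorname{logit}q_i$ linearly with its endpoint slopes. Replace $f$ for this point by

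$$\tilde f_i(z)=\sigma(\hat z_i-2s_i)\,z+g_i(z/s_i)+\operatorname{dist}(z,I_i)^2,$$

choosing the constant in $g_i$ so that $\tilde f_i=f$ on $I_i$. Outside $I_i$ we have $\tilde f_i''\ge2>f''$. Hence $\tilde f_i\ge f$ everywhere.

This gives a potential $\tilde V\ge V$ of the form (2). While all narrow predictors stay in their intervals, $\tilde V=V$ and $\nabla V_0=\theta+a$ for a fixed vector $a$. Rotate coordinates so that $\hat\Sigma$ is diagonal. Between switches, (3) then consists of $d$ scalar harmonic oscillators. Evaluating the trajectory or switching a bit costs $O(d)$ operations.

### 3.2 A particular sampling algorithm

We simulate the switches by thinning, using upper bounds $\bar q_i$ on $q_i$. For a narrow point, $\bar q_i$ is the maximum of $q_i(z/s_i)$ on $I_i$, rounded up to a multiple of $1/N$.

For wide points we use the clusters. Split each cluster by the sign in $z_i$, giving at most $2c$ *groups*, each with the centroid of its original cluster. In group $j$ write

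$$z_i=w_j+r_i,\qquad w_j=\pm(\langle\mu_j,\theta\rangle+o),\qquad r_i=\pm\langle x_i-\mu_j,\theta\rangle.$$

Choose an integer *margin* $\rho_i$ by one of two rules.

**(a)** Let $D=CL^4d$ and $\tau=\sqrt{2\ln(D/\varepsilon)}$. Let $\bar r_i$ be the mean of $r_i$ under $\pi_i\propto\sigma(z_i)\pi$. Take $\rho_i\in[\bar r_i+\delta\tau,\ \bar r_i+\delta\tau+3]$.

**(b)** Take $\rho_i=\lceil r_i(\hat m)+2\delta\sqrt\ell\,\rceil$.

Define $\Lambda_j(w)=\sum_i3\beta_i\sigma(w+\rho_i)$, summing over the wide points of the group. Its *levels* are the integers

$$\min\{n\in\mathbb Z:\Lambda_j(n)\ge2^k\},\qquad k=0,1,\dots,\quad 2^{k+1}\le\Lambda_j(\infty).$$

There are $O(L)$ of them. Let $h_j(w)$ be the larger of $1$ and half the distance from $w$ to the nearest level.

To *check* a group, read its centroid and compute $w=w_j(\theta)$. Let $\bar w_j$ be the first level at least $w+h_j(w)$, or $\infty$ if there is none. Use $\bar q_i=\sigma(\bar w_j+\rho_i)$ until the next check, which is due after time $h_j(w)/(\ell\|\mu_j\|_{\hat\Sigma})$, possibly infinite. Mangoubi and Vishnoi (2019) postpone checks of polytope constraints in a similar way.

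Finally, preprocessing draws one point approximately from $\pi$ and stores the cell $U$ containing it in a grid of side $e^{-\ell}$.

> **Algorithm 1: one draw**
>
> 1. Draw $\theta$ uniformly from $U$.
> 2. Repeat the following $K=\lceil C\ell\rceil$ times.
>    - Draw $v\sim\mathcal N(0,\hat\Sigma)$, set all bits to zero, and check every group.
>    - Select each $i$ independently with probability $\bar q_i$. Read each selected point and set $b_i=1$ with probability $q_i/\bar q_i$.
>    - Follow (3), with $\nabla V_0=\theta+a$, for an exponential time of mean $T=C\ell$. Check groups when due. Propose switching $i$ on at rate $3\beta_i\bar q_i$. If $b_i=1$, propose switching it off at rate $3\beta_i$. At a proposal, read the point and accept with the ratio of the rate (4) to the proposal rate.
> 3. Return $\theta$.
>
> Acceptance ratios are capped at one. A wide bit is never set to one while $r_i>\rho_i$. If the number of events exceeds the cap specified in the proof, return $0$.

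We precompute prefix sums of $\beta_i\bar q_i$ and prefix products of $1-\bar q_i$ for the narrow points and for each possible $\bar w_j$. Binary search then generates each selection or proposal in $O(L)$ operations.

### 3.3 Theoretical results

**Assumption 1.** The posterior is (1), with $|o|\le B$ and $\|x_i\|\le B$.

**Assumption 2.** We are given a partition of the covariates into at most $c$ clusters, of radius at most $\delta$.

**Theorem 1.** *Under Assumptions 1 and 2, each row below describes a sampler. With probability at least $0.9$ over its preprocessing, it is $\varepsilon$-accurate, and a draw takes $\widetilde O(M)$ reads and $\widetilde O(d(M+d))$ operations in expectation.*

| Rule | $M$ | Preprocessing | Summary bits | Bits per tag |
|---|---|---|---|---|
| (a) | $\min\{N,\ c+G(CL^4d)\}$ | $N^2\,\mathrm{poly}(d,L)$ | $O((N+d^2)L)$ | none |
| (b) | $\min\{N,\ c+d\,e^{C\delta\sqrt L}\}$ | $N\,\mathrm{poly}(d,L)$ | $O(d^2L)$ | $O(L)$ |

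The same function $G$ appears in the lower bound, which places no limit on computation.

**Theorem 2.** *Let $\varepsilon\le10^{-6}$, let $N$ be even and larger than an absolute constant, and put $L_0=\ln(N/\varepsilon)$. Suppose that*

$$L_0^6\le d\le N\le\max\{c,\ G(d/L_0^6)\}.$$

*Consider a sampler with an $S$-bit summary and tags of at most $d/L_0^5$ bits. Suppose that, for every $N$-point dataset satisfying Assumptions 1 and 2 with $B=2L_0$, some outcome of its preprocessing is $\varepsilon$-accurate with at most $R$ expected reads. Then*

$$R\ge N/40\qquad\text{or}\qquad S\,(R+d)\ge Nd^2/L_0^9.$$

Two more lemmas are needed. The first lets every draw start from the same stored cell.

**Lemma 3.** *Let $\theta\in\mathbb R^d$ have a log-concave density with covariance at most $2I$, and let $U$ be a discrete variable with $I(U;\theta)<\infty$. For $\ell\ge\ln(3d)$,*

$$\mathbb E\,W_2^2\big(\mathrm{Law}(\theta\mid U),\mathrm{Law}(\theta)\big)\le C\ell^2I(U;\theta)+e^{-\ell}.$$

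Its proof combines martingale truncation (Eldan and Lehec, 2014) with an entropy argument of the kind used by Chen and Eldan (2022). A related log-Sobolev inequality on a set of large measure appears in arXiv:2612.43060.

The second says that a limited amount of information cannot suppress rare large inner products.

**Lemma 4.** *Let $t$ exceed an absolute constant, $d\ge t^8$ and $k\bar\Phi(t)\le1$. Let $\xi=(\xi_1,\dots,\xi_k)$ be independent of $\theta$, with $\mathrm{KL}(\mathrm{Law}(\xi)\|\gamma^{\otimes k})\le kd/t^8$ and $\mathrm{KL}(\mathrm{Law}(\theta)\|\gamma)\le d/t^8$. Then*

$$\mathbb P\Big(\max_i|\langle\xi_i,\theta\rangle|\ge t\sqrt{(1+t^{-2})d}\Big)\ge10^{-4}k\,\bar\Phi(t).$$

This is a tail version of the anticoncentration behind the Gap-Hamming bound of Chakrabarti and Regev (2012). We combine it with cell sampling, as used for succinct data structures by Chakraborty, Kamma and Larsen (2018).

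## 4 Results and Analysis

We report no experiments. In the comparisons below, every lower bound assumes $\varepsilon\le10^{-6}$ and that $d$ exceeds a sufficiently large polylogarithm. When $\delta=O(\sqrt{\ln(d/\varepsilon)})$, multiplying or dividing $d$ by a power of $L$ changes $G(d)$ by at most a power of $L$. This gives the formula in the abstract.

**Normalized data.** Song's experiments scale all covariates into the unit ball. One cluster then has radius at most $2$. In model (1), for fixed $\varepsilon$, a draw takes $\widetilde O(d^{1+o(1)})$ reads.

**Matching bounds.** Suppose $d\cdot\mathrm{polylog}\le c+G(d)\le d^2$. Theorem 2 applies with some $N\le d^2$ that is $\widetilde\Omega(c+G(d))$. A summary of $\widetilde O(N+d^2)$ bits then forces $R=\widetilde\Omega(c+G(d))$. Thus rule (a) is optimal in the worst case.

**Compression.** Coresets, synthetic datasets and centroid posteriors never return to the data, so $R=0$. For $\delta=O(\sqrt{\ln(d/\varepsilon)})$ and $c+G(d)\ge d\cdot\mathrm{polylog}$, Theorem 2 shows that they need $\widetilde\Omega(d(c+G(d)))$ bits in the worst case. With polylogarithmic precision per coordinate, one pass over such a compressed dataset costs as many reads as a whole draw of Algorithm 1, up to logarithms.

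**The largest useful radius.** Fix $\varepsilon$, and let $c,d=N^{o(1)}$ and $B=N$. Among samplers with $N^{o(1)}$ summary bits and $O(L)$-bit tags, $N^{o(1)}$ reads are achievable if and only if $\delta=o(\sqrt{\ln N})$. Rule (b) proves sufficiency. For necessity, take $\delta=\sqrt{2\alpha\ln N}$ with $0<\alpha<1$. Apply the one-cluster construction of Theorem 2 to about $N^\alpha$ points and pad with zero covariates. This forces $N^{\alpha-o(1)}$ reads.

## 5 Conclusion

For binary logistic regression with a standard Gaussian prior, clusters of constant radius suffice for cheap, accurate and independent posterior draws after preprocessing. The price of a larger radius is the function $G$, which appears in both bounds. We have not treated multiclass models or optimized the preprocessing. When $c+G(d)\gg d^2$, rule (a) stores more bits than Theorem 2 can handle at that cost, and its optimality for that summary size remains open.

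## Appendix

### Proof of Theorem 1

If the minimum defining $M$ is $N$, use singleton clusters and $\delta=0$. The argument below then gives $\widetilde O(N+d)$ events, and caching limits the reads to $N$. It therefore suffices to prove the bounds with the second entry of the minimum, and we may assume $\delta^2\le2\ln N$. Constants in expressions $e^{O(L)}$ in Steps 1–4 do not depend on $C_0$.

**Step 1: the modified posterior.** By (F1) and (5), some narrow predictor lies outside its interval with $\pi$-probability at most $Ne^{2-\ell}$. Since $\tilde V\ge V$, with equality off this event,

$$\tilde\pi\le2\pi,\qquad \mathrm{TV}(\tilde\pi,\pi)\le Ne^{2-\ell},\qquad \operatorname{Cov}(\tilde\pi)\preceq2\hat\Sigma.\tag{6}$$

**Step 2: mixing from a stored cell.** Define the *ideal chain* by drawing $\theta_0\sim\tilde\pi$ and applying $P$ repeatedly. For now, let $U$ be the cell of $\theta_0$. Put $H_n=I(U;\theta_n)$. Each coordinate of $\theta_0$ has variance at most $2$, so $H_0$, the entropy of $U$, is at most $Cd\ell$.

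Work in coordinates where $\hat\Sigma=I$. Apply Lemma 1 conditionally on $U$, average, and use Lemma 3. With $T=C\ell$ this gives

$$\tfrac98H_{n+1}\le H_n+e^{-\ell}.$$

Hence $H_K\le9e^{-\ell}$. By Pinsker's inequality, the law of $\theta_K$ given $U$ has average total variation distance at most $3e^{-\ell/2}$ from $\tilde\pi$.

Averaging $\pi$ over grid cells, one coordinate at a time, changes it in $L^1$ by at most $e^{-\ell}\mathbb E_\pi\|\nabla V\|_1$. Also $\mathbb E_\pi\|\nabla V\|^2=\mathbb E_\pi\Delta V\le d+NB^2$. Together with (6), this couples $\theta_0$ to a uniform point of $U$ with failure probability $e^{O(L)-\ell}$.

**Step 3: the margins.** Expectations in this step are under $\pi$. For wide points, $\beta_i\le12\ell^2\min\{\omega_i,\omega_i^2\}$. For narrow points,

$$\bar q_i\le3s_i^2\sigma(\hat z_i+s_i)+1/N\le Cs_i^2\,\mathbb E\sigma(z_i)+1/N,$$

because $z_i\in I_i$ with probability at least $1/2$. Lemma 2 therefore yields

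$$\sum_{\rm wide}\beta_i\,\mathbb E\sigma(z_i)+\sum_{\rm narrow}\bar q_i\le C\ell^2d.\tag{7}$$

Since $0\le(\ln\sigma)'\le1$, we have $\sigma(w_j+\rho_i)\le\sigma(z_i)(1+e^{\rho_i-r_i})$.

Under rule (a), $\pi_i$ is $1$-strongly log-concave because $\sigma$ is log-concave. The gradient of $r_i$ has norm at most $\delta$. Applying (F2) to $\pi_i$ gives

$$\mathbb E[\sigma(z_i);r_i>\rho_i]\le\frac\varepsilon D\,\mathbb E\sigma(z_i),\qquad \mathbb E\sigma(w_j+\rho_i)\le Ce^{\delta\tau+\delta^2/2}\,\mathbb E\sigma(z_i).\tag{8a}$$

Under rule (b), (F2) for $\pi$ and (5) show that each tail of $r_i-r_i(\hat m)$ beyond $2\delta\sqrt\ell$ has probability at most $e^{-\ell}$. Thus

$$\mathbb P(r_i>\rho_i)\le e^{-\ell},\qquad \mathbb E\sigma(w_j+\rho_i)\le Ce^{4\delta\sqrt\ell}\,\mathbb E\sigma(z_i)+e^{-\ell}.\tag{8b}$$

**Step 4: the algorithm follows the ideal chain.** Call the ideal trajectory *regular* while all the quantities

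$$(z_i-\hat z_i)/\omega_i,\qquad \dot z_i/\omega_i,\qquad \dot w_j/\|\mu_j\|_{\hat\Sigma}\quad(\mu_j\ne0)$$

have absolute value at most $\ell$. Let $\chi$ be one of them. Under $\bar\pi$ we have $\mathbb P(|\chi|>\ell/2)\le2e^{2-\ell/2}$.

Both $\chi$ and $\dot\chi$ have $L^2$ norm $e^{O(L)}$. This follows from (3), (6), $\|m\|\le NB$ and $\|\nabla\zeta_i\|_{\hat\Sigma}\le3B$. Put $\Psi=(|\chi|-\ell/2)_+$. Over one trajectory, stationarity and Cauchy–Schwarz give

$$\mathbb E\sup\Psi\le\mathbb E\Psi+T\,\mathbb E|\dot\Psi|\le Te^{O(L)-\ell/4}.$$

So regularity fails during the $K$ trajectories with probability at most $KTe^{O(L)-\ell/4}$.

By stationarity, the expected number of times that a wide bit is initialized or switched to one while $r_i>\rho_i$ is at most

$$CKT\sum_{\rm wide}\beta_i\,\mathbb E_\pi[\sigma(z_i);r_i>\rho_i].$$

By (7) and (8), this is at most $\varepsilon/1000$ if we choose first $C_0$, and then the constant in $D$, large enough.

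Before either failure occurs, $\nabla V_0=\theta+a$, $w_j\le\bar w_j$ and $|\dot\zeta_i|\le\beta_i$. The thinning is then exact for every permitted switch. We can therefore couple Algorithm 1 to the ideal chain until the first failure.

**Step 5: counting events before a failure.** Suppose a check finds the value $w$. Until the next check, $|w_j(t)-w|\le h_j(w)$. Since $h_j$ is $\frac12$-Lipschitz, $h_j(w_j(t))\le\frac32h_j(w)$. The number of checks of the group in one trajectory is thus at most

$$1+\frac32\int\frac{\ell\|\mu_j\|_{\hat\Sigma}}{h_j(w_j(t))}\,dt.$$

By the density bound in (F1), each level $p$ satisfies

$$\mathbb E_\pi\min\{1,2/|w_j-p|\}\le C\ln(2+\mathrm{sd}(w_j))/\mathrm{sd}(w_j).$$

There are $O(L)$ levels, and $\|\mu_j\|_{\hat\Sigma}\le\sqrt2\,\mathrm{sd}(w_j)\le\sqrt2B$. The expected number of checks is therefore $O(T\ell L^2)$ per group and trajectory.

Next we bound the proposal rates, using $\Lambda_j(w+1)\le e\Lambda_j(w)$. The value of $\Lambda_j$ at the lowest level is at most $e$. It grows by a factor of at most $2e$ between consecutive levels, counting $\infty$ as the last. If there are no levels, $\Lambda_j(\infty)<2$.

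Any level below $\bar w_j$ is at most $w_j(t)+2$. Indeed, it is below $w+1$ if $h_j(w)=1$, and at most $w-2h_j(w)$ otherwise. Consequently

$$\Lambda_j(\bar w_j)\le C+C\Lambda_j(w_j(t)).$$

By (6)–(8), the expected total rate of proposals to switch on is $\widetilde O(M)$. The same bound holds for the initial selections, since $\beta_i\ge1/12$. Proposals to switch off have total rate $\sum_i3\beta_ib_i$. On regular states its expectation is $O(\ell^2d)$, by (7).

The expected number of events before a failure is thus at most an explicit $R_0=\widetilde O(M)$. Set the cap to $1000R_0/\varepsilon$. The probability of any failure, including reaching the cap, is at most $\varepsilon/100$. The total expected number of events is then $O(R_0)$. Averaged over $U$, the total variation error is at most $\varepsilon/50$.

By Markov's inequality, cells of total $\tilde\pi$-probability at least $0.97$ give both error at most $\varepsilon$ and $O(R_0)$ expected events. The cell stored by preprocessing is one of them with probability at least $0.95$. Each event takes at most one read and $O(d+L)$ operations. Changing coordinates takes $O(d^2)$ operations per draw.

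**Step 6: preprocessing and storage.** By (F5) and sample averages, we obtain (5) and $U$ in $N\,\mathrm{poly}(d,L)$ operations. Rule (a) also needs each $\bar r_i$ to within $1/2$. By (F2), $O((1+\delta^2)L)$ samples from each $\pi_i$ suffice. We can make all estimates correct with probability $0.99$.

The sign, $\omega_i$, and $\rho_i$ or $\bar q_i$ take $O(L)$ bits per point. Under rule (b) they are tags. The vector $\hat m$, matrix $\hat\Sigma$ and cell $U$ take $O(d^2L)$ bits, because $\Sigma\succeq I/(1+NB^2)$ by the Cramér–Rao inequality.

Finally, round $a$ to $O(L)$ bits per coordinate. This multiplies $\pi$ by $e^{\langle\Delta a,\theta\rangle}$, with $\|\Delta a\|\le e^{-CL}$ for any desired constant $C$. By strong log-concavity, the changes in total variation, $m$, $\Sigma$ and $\bar r_i$ are negligible. Estimates computed with slack in their tolerances remain valid. The proof applies to the perturbed density because it used only a bound on the size of the linear term. ∎

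### Proof of Theorem 2

**The datasets.** Put $n=N/2$, $D=d/L_0^6$, $t_0=\sqrt{2L_0}$ and $\tau=\sqrt{2\ln(D/\varepsilon)}$. Let $\delta_*=t_0-\tau$. The condition $N\le G(D)$ is equivalent to $\delta_*\le\delta$.

Define $t$ by $n\bar\Phi(t)=10^6\varepsilon$. For large $N$, the Gaussian tail estimates give

$$t_0-1\le t\le t_0,\qquad Ne^{-t^2/2}\le Ct\varepsilon.$$

Draw $\xi_1,\dots,\xi_n$ independently from $\gamma$, each conditioned on $\|\xi_i\|^2\le(1+t^{-2})d$. This event has probability at least $1/2$. The dataset $X$ consists of the pairs

$$\pm\,\delta_*\xi_i\big/\sqrt{(1+t^{-2})d},$$

with all labels zero and intercept $o=2\ln t-\delta_*t$. If $\delta_*\le\delta$, use one cluster, whose centroid is zero. Otherwise $N\le c$, and we use singleton clusters. In either case, a read reveals at most one $\xi_i$.

Since $\delta_*t_0\ge\ln(N/D)\ge6\ln L_0$, we have $-2L_0\le o\le-2\delta_*$. In particular, both assumptions hold.

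Write $u_i=\langle\xi_i,\theta\rangle/\sqrt{(1+t^{-2})d}$, and say that $\theta$ *hits* $i$ if $|u_i|\ge t$. The posterior without pair $i$ is symmetric and $1$-strongly log-concave. Under it, a hit has probability at most $2e^{-t^2/2}$, and $|u_i|\le2$ has probability at least $3/4$. The likelihood of the pair is at most $t^{-2}$ on the first event and at least $1/4$ on the second. Hence the full posterior $\pi_X$ satisfies

$$\pi_X(\text{some hit})\le CNt^{-2}e^{-t^2/2}\le\varepsilon.\tag{9}$$

Using $f(z)\le e^z$ and $|t-\delta_*|\le\tau$, the prior expectation of the total loss is at most

$$A:=Ne^{\delta_*^2/2+o}=t^2Ne^{-t^2/2}e^{(t-\delta_*)^2/2}\le Ct^3D\le\frac d{2t^8}.$$

The likelihood is at most one, so Jensen's inequality gives

$$\pi_X\le e^A\gamma.\tag{10}$$

**A random set of unread pairs.** Fix a successful summary for each $X$, and suppose that both conclusions of the theorem fail. Set

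$$R'=\lfloor4R\rfloor+1\le n/4,\qquad \eta=\frac1{10t^8},\qquad k=\big\lfloor\min\{n/4,\ \eta dn/R'\}\big\rfloor.$$

For large $N$ we have $\eta d\ge10$ and $k\ge\max\{1,\eta dn/(8(R+d))\}$. It follows that $S\le\eta dk$. Each tag has at most $\eta d$ bits.

Run one draw, aborting if it tries to read more than $R'$ pairs. This happens with probability at most $1/4$. Pad every run with extra reads in index order, so that exactly $R'$ pairs are read. Then choose a uniformly random set $J$ of $k$ unread pairs.

Let $\mathcal H$ be the set of hits, taken to be empty after an abort. By (9) and accuracy, $\mathbb P(\mathcal H\ne\emptyset)\le2\varepsilon$. Therefore

$$\mathbb P(\emptyset\ne\mathcal H\subseteq J)\le2\varepsilon\frac k{n-R'}\le\frac{3\varepsilon k}n.\tag{11}$$

We will contradict this bound.

Let $\mathbb P_0$ be the law under which $J$ is a uniform $k$-set independent of $X$. Given the run, the probability of any particular $J$ is at most $Q$ times its $\mathbb P_0$-probability, where

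$$Q=\binom nk\Big/\binom{n-R'}k\le e^{2kR'/n}\le e^{2\eta d}.$$

Let $W$ consist of $J$, the pairs outside $J$, the summary and all tags. Whether the run avoids $J$ is determined by $W$ and the draw's randomness. If it does, its output is also determined by them. Moreover, all allowed sets $J$ have the same selection probability. Thus, given $W$, the output is independent of $\xi_J$, and $\xi_J$ has law $\gamma^{\otimes k}$ conditioned on the set $E_W$ of values consistent with $W$.

**The unread pairs retain their entropy.** Given $J$ and the other pairs, there are at most $2^{3\eta dk}$ possible sets $E_W$. The original law of $\xi_J$ is at most $2^k\gamma^{\otimes k}$. Hence

$$\mathbb P\big(\gamma^{\otimes k}(E_W)<e^{-10\eta dk}\big)\le Q\,2^{k+3\eta dk}e^{-10\eta dk}\le0.1.$$

With probability at least $0.9$, the law of $\xi_J$ given $W$ therefore satisfies the entropy condition of Lemma 4.

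**The output retains its entropy.** By maximal coupling, we can discard an event of probability at most $\varepsilon$ so that the remaining output measure, given $X$, is at most $\pi_X$. Also discard aborted runs and runs with a hit. Finally, discard values of $W$ at which the density of its $\mathbb P$-law relative to its $\mathbb P_0$-law is below $0.01$. These values have probability at most $0.01$. The remaining event $\mathcal A$ has probability at least $0.7$, and (10) gives

$$\mathbb P(\theta\in\cdot\,,\ \mathcal A\mid W)\le100\,Qe^A\gamma(\cdot).$$

The event $\mathcal A$ may depend on $\xi_J$. Replace it by an event $\mathcal E$ generated by a fresh coin with success probability $\mathbb P(\mathcal A\mid W,\theta)$. This preserves the displayed bound and the probability of the event. Given $W$, the pair $(\theta,\mathcal E)$ is independent of $\xi_J$. On $\mathcal E$ there is almost surely no hit outside $J$, because such hits are determined by $(W,\theta)$.

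With probability at least $0.4$ we have $\mathbb P(\mathcal E\mid W)\ge1/2$. For these $W$, the law of $\theta$ given $(W,\mathcal E)$ is at most $200Qe^A\gamma\le e^{d/t^8}\gamma$. So both entropy conditions hold for a set of $W$ of probability at least $0.3$. Lemma 4 now gives

$$\mathbb P(\emptyset\ne\mathcal H\subseteq J)\ge0.3\cdot\tfrac12\cdot10^{-4}k\,\bar\Phi(t)=\frac{15\varepsilon k}n,$$

contradicting (11). ∎

### Proof of Lemma 1

Take $\hat\Sigma=I$. The force has linear growth, uniformly in $b$. The state and rates are therefore bounded on finite time intervals, and the process does not explode.

**Invariance.** Let $\lambda$ be the total switching rate, and let $\lambda^*$ be its value when $v$ is replaced by $-v$. Between switches, (3) conserves $V_0+\sum_ib_i\zeta_i+\|v\|^2/2$. Since $q_i'=\kappa_iq_i(1-q_i)$,

$$\frac d{dt}\ln\bar\pi=\sum_i(1+\kappa_i)(b_i-q_i)\dot\zeta_i=\lambda^*-\lambda.$$

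Thus a segment without switches satisfies $\bar\pi(\text{start})e^{-\int\lambda}=\bar\pi(\text{end})e^{-\int\lambda^*}$. At a switch, (4) shows that density times rate equals the corresponding product for the opposite switch with reversed velocity. Each flow preserves Lebesgue measure. A path started from $\bar\pi$ therefore has the same density as its time reversal with velocities negated. As $\bar\pi$ is even in $v$, it is invariant.

**The noise of the bits.** For all $\zeta,\psi\in\mathbb R$,

$$\ln\big(1-q_i(\zeta)+q_i(\zeta)e^{\psi/4}\big)\le\tfrac14\big[g_i(\zeta+\psi)-g_i(\zeta)\big].$$

Both sides vanish at $\psi=0$. Their derivatives are $\frac14\sigma(\operatorname{logit}q_i(\zeta)+\psi/4)$ and $\frac14\sigma(\operatorname{logit}q_i(\zeta+\psi))$. Since $\kappa_i\ge1/4$, the second is at least the first for $\psi>0$, and at most the first for $\psi<0$. This proves the inequality. Summing over $i$ and using convexity of $V_0$, we obtain for every $u$

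$$\ln\mathbb E_{\bar\pi}\big[e^{\langle F_b,u\rangle/4}\mid\theta\big]\le\tfrac14\big[\tilde V(\theta+u)-\tilde V(\theta)\big].\tag{12}$$

**Entropy.** Let $\mu$ be the law of the final state $(\theta,v,b)$, and let $\nu'=\nu P$ be its first marginal. It has bounded density relative to $\bar\pi$, so all its moments are finite.

Let $\phi$ be smooth and convex, with bounded gradient and Hessian. Put $u(\theta)=\nabla\phi(\theta)-\theta$ and $\Psi=\langle v,u(\theta)\rangle$. Switches do not change $\Psi$, and

$$\dot\Psi=v^\top(\nabla^2\phi-I)v-\langle F_b,u\rangle.$$

Initially $\mathbb E\Psi=0$. Integration by parts against the exponential stopping density gives $\mathbb E_\mu\dot\Psi=\mathbb E_\mu\Psi/T$. So $H=\frac14(\Psi/T-\dot\Psi)$ has mean zero under $\mu$.

Put $A=(I+\nabla^2\phi)/2\succeq I/2$. Integrating the Gaussian variable $v$ and using (12),

$$\ln\mathbb E_{\bar\pi}[e^H\mid\theta]\le-\tfrac12\ln\det A+\frac{\|u\|^2}{16T^2}+\tfrac14\big[\tilde V(\nabla\phi)-\tilde V(\theta)\big].$$

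Data processing gives $\mathrm{KL}(\mu\|\bar\pi)\le\mathrm{KL}(\nu\|\tilde\pi)$. The chain rule and the Donsker–Varadhan inequality, applied conditionally on $\theta$, now yield

$$\mathrm{KL}(\nu\|\tilde\pi)-\mathrm{KL}(\nu'\|\tilde\pi)\ge\mathbb E_{\nu'}\Big[\tfrac12\ln\det A+\tfrac14\big(\tilde V(\theta)-\tilde V(\nabla\phi)\big)-\frac{\|u\|^2}{16T^2}\Big].\tag{13}$$

We extend (13) to the potential $\phi$ in (F3) that transports $\nu'$ to $\tilde\pi$. For large $r$, the function $\phi_r(\theta)=\inf_x\{\phi(x)+r\|\theta-x\|\}$ is convex and Lipschitz. Its mollifications are admissible in (13), and their gradients and Hessians converge almost everywhere. Also $\|\nabla\phi_r\|\le\|\nabla\phi\|$, and near $\nu'$-almost every point, $\phi_r=\phi$ for all large $r$.

Remove the mollification and then let $r\to\infty$. Fatou's lemma applies to $\ln\det A\ge-d\ln2$. Dominated convergence applies to the other terms, since $\tilde V$ has at most quadratic growth. This proves (13) for $\phi$.

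Finally, $\det A\ge(\det\nabla^2\phi)^{1/2}$, and (F3) gives

$$\ln(\nu'/\tilde\pi)=\ln\det\nabla^2\phi+\tilde V(\theta)-\tilde V(\nabla\phi).$$

The right side of (13) is therefore at least $\frac14\mathrm{KL}(\nu'\|\tilde\pi)-W_2^2(\nu',\tilde\pi)/(16T^2)$. ∎

### Proof of Lemma 2

Integration by parts gives

$$d=\mathbb E\langle\nabla V,\theta-m\rangle=\operatorname{tr}\Sigma+\sum_i\operatorname{Cov}(\sigma(z_i),z_i).\tag{14}$$

Fix $z=z_i$ with $s=\mathrm{sd}(z)>0$, and let $p_1,p_2$ be its quantiles of orders $1/8$ and $1/4$. By (F1), $p_2-p_1\ge s/8$. Since $1/e-0.1>1/4$, (F1), (5) and the choice of sign give $p_2\le\mathbb Ez-0.1s\le0$.

On the negative axis $(\ln\sigma)'\ge1/2$, so $\sigma(p_1)\le e^{-s/16}\sigma(p_2)$. For an independent copy $z'$ of $z$,

$$\begin{aligned}\operatorname{Cov}(\sigma(z),z)&\ge\mathbb E\big[(\sigma(z)-\sigma(z'))(z-z');\ z\ge p_2,\ z'\le p_1\big]\\&\ge\frac s{64}(1-e^{-s/16})\,\mathbb E[\sigma(z);z\ge p_2]\\&\ge\frac{3s}{256}(1-e^{-s/16})\,\mathbb E\sigma(z).\end{aligned}$$

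Substituting in (14) proves the lemma. ∎

### Proof of Lemma 3

An affine change of variables reduces the claim to isotropic $\theta$, at the cost of a factor of two. Use the notation of (F4), with $Z$ independent of $(U,\theta)$. Put $H=I(U;\theta)$ and $t_0=1/(C_1\ell^2)$ for a large constant $C_1$.

**Noise halves the information.** Let $\Delta_s=\mathbb E[\theta\mid U,\mathcal F_s]-m_s$. Apply the identity $\frac d{ds}I(\theta;Y_s)=\frac12\mathbb E\|\theta-m_s\|^2$ of Guo, Shamai and Verdú (2005), with and without conditioning on $U$. Subtracting gives

$$I(U;Y_t)=\tfrac12\int_0^t\mathbb E\|\Delta_s\|^2\,ds.$$

For $s\le t_0$ write $\theta-m_s=\xi+\xi'$, where

$$\xi=\int_s^\infty A_r\,\mathbf 1\{\|A_r\|\le1/t_0\}\,dW_r.$$

The integrand has norm at most $\min\{1/t_0,1/r\}$. Thus $\ln\mathbb E[e^{\langle x,\xi\rangle}\mid\mathcal F_s]\le\|x\|^2/t_0$ for every $x$.

Only times $r\le t_0$ contribute to $\xi'$. By Jensen's inequality and (F1), $\mathbb E(\operatorname{tr}A_r)^4\le\mathbb E\|\theta\|^8\le Cd^4$. Itô's isometry, Cauchy–Schwarz and (F4) give

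$$\mathbb E\|\xi'\|^2\le\eta:=Cd^2e^{-1/(2Ct_0)}.$$

Apply the Donsker–Varadhan inequality to $\frac{t_0}4\langle\Delta_s,\xi\rangle$, comparing the laws of $\xi$ given $(U,\mathcal F_s)$ and given $\mathcal F_s$. Since $I(U;\xi\mid\mathcal F_s)\le H$,

$$\mathbb E\|\Delta_s\|^2=\mathbb E\langle\Delta_s,\xi\rangle+\mathbb E\langle\Delta_s,\xi'\rangle\le\Big(\frac{4H}{t_0}+\tfrac14\mathbb E\|\Delta_s\|^2\Big)+\Big(\tfrac14\mathbb E\|\Delta_s\|^2+\eta\Big).$$

Taking $t=t_0/8$, we conclude that $I(U;Y_t)\le H/2+\eta$.

**Iteration.** Draw $\theta'$ afresh from the law of $\theta$ given $Y_t$. It has the same law as $\theta$, and $I(U;\theta')\le H/2+\eta$. That conditional law is $t$-strongly log-concave. By (F2) and convexity of $W_2^2$,

$$\mathbb E\,W_2^2\big(\mathrm{Law}(\theta\mid U),\mathrm{Law}(\theta'\mid U)\big)\le\frac2tI(U;\theta\mid Y_t)\le\frac{2H}t.$$

Repeat this resampling until the information is at most $4\eta$. Until then it shrinks by a factor of at most $3/4$ at each step. The root mean square Wasserstein distances therefore sum to at most $C\sqrt{H/t}$.

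At the end, use a maximal coupling given $U$ with the unconditional law. Pinsker's inequality, Cauchy–Schwarz and $\mathbb E\|\theta\|^4\le Cd^2$ bound the remaining mean squared distance by $Cd\,\eta^{1/4}$. For large $C_1$ this is at most $e^{-\ell}/4$. The triangle inequality completes the proof. ∎

### Proof of Lemma 4

**Two decompositions.** Put $\alpha=t^{-2}$ and $Y=\xi/t+\Gamma$, with $\Gamma$ an independent standard Gaussian in $\mathbb R^{dk}$. If $\xi$ were standard Gaussian, its law given $Y$ would be Gaussian with covariance $I/(1+\alpha)$. By the chain rule, the actual conditional law has average KL divergence at most $kd/t^8$ from that Gaussian.

Apply (F2) and center both conditional laws, which cannot increase $W_2$. We obtain

$$\xi=\mathbb E[\xi\mid Y]+g+e,\qquad \mathbb E\|e\|^2\le2kd/t^8,$$

where $g\sim\mathcal N(0,I/(1+\alpha))$ is independent of $Y$. Moreover,

$$e=-t\Gamma+t\,\mathbb E[\Gamma\mid Y]-g.$$

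Jensen's and Hölder's inequalities therefore give $\mathbb E\exp\langle x,e\rangle\le\exp(9t^2\|x\|^2/2)$ for all $x$.

By (F2) we can also write $\theta=h+e'$, with $h\sim\gamma$ and $\mathbb E\|e'\|^2\le2d/t^8$. Take $(\theta,h)$ independent of $(\xi,Y,g)$. For large $t$, the event

$$\mathcal T=\big\{\|e'\|^2\le d/t^7,\ \ \|h\|\ge(1-\alpha)\sqrt d\big\}$$

has probability at least $1/2$. On it, $\|\theta\|\ge(1-2\alpha)\sqrt d$.

**The Gaussian part produces large values.** Let $a_i\in\{\pm1\}$ be the sign of $\langle\mathbb E[\xi_i\mid Y],\theta\rangle$, with $a_i=1$ at zero. Define

$$E_i=\big\{\sqrt{1+\alpha}\;a_i\langle g_i,\theta\rangle\ge(t+6/t)\|\theta\|\big\}.$$

Given $(Y,\theta,h)$, these events are independent, each with probability $\bar\Phi(t+6/t)\ge\exp(-7)\bar\Phi(t)$. Since $k\bar\Phi(t)\le1$,

$$\mathbb P\Big(\mathcal T\cap\bigcup_iE_i\Big)\ge\tfrac14\exp(-7)\,k\bar\Phi(t)\ge2\cdot10^{-4}k\bar\Phi(t).\tag{15}$$

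On $\mathcal T\cap E_i$, the choice of sign ensures that

$$|\langle\xi_i-e_i,\theta\rangle|\ge|\langle g_i,\theta\rangle|\ge(t+2/t)\sqrt d.$$

The desired event then occurs unless $|\langle e_i,\theta\rangle|>\sqrt d/t$.

**The remainder rarely cancels them.** Discard the following events, each intersected with $\mathcal T$:

- $|\langle e_i,e'\rangle|>\sqrt d/(2t)$;
- $\|e_i\|^2\le d/t^7$ and $|\langle e_i,h\rangle|>\sqrt d/(2t)$;
- $|\langle g_i,e'\rangle|>\sqrt d/t$;
- $\|g_i\|>(1+\alpha)\sqrt d$.

In each inner product the two vectors are independent. The subgaussian bound for $e$ and Gaussian concentration show that these events have total probability at most $7\exp(-t^3/72)$ for each $i$.

Outside them, cancellation on $\mathcal T\cap E_i$ requires both $\|e_i\|^2>d/t^7$ and

$$|\langle g_i,h\rangle|\ge(t+1/t)\sqrt d\ge t\|g_i\|.$$

Given $(g,e)$, the event $|\langle g_i,h\rangle|\ge t\|g_i\|$ has probability $2\bar\Phi(t)$. Markov's inequality gives $\sum_i\mathbb P(\|e_i\|^2>d/t^7)\le2k/t$. The total probability lost from (15) is therefore at most

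$$7k\exp(-t^3/72)+4k\bar\Phi(t)/t,$$

which is below $10^{-4}k\bar\Phi(t)$ for large $t$. ∎
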